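# Learning Bayes–Nash Equilibria from Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples of an unknown prior are needed to find an approximate Bayes–Nash equilibrium. The game has $n$ players with independent types. Each player has $K$ types and $A$ actions, and its payoff is an arbitrary bounded function of all types and actions. Existing guarantees estimate the payoffs of all strategy profiles at once, and use a number of sampled type profiles that is linear in $n$. We show that $O(\varepsilon^{-2}\log^5(nKA/\varepsilon))$ samples suffice to find an interim $\varepsilon$-equilibrium of every such game. We also show that $\Omega(\varepsilon^{-2}\log n)$ samples are necessary, and that solving the empirical game can fail with linearly many samples. The main difficulty is that the constraints defining an equilibrium depend on the data used to find it. We overcome it by showing that, under any prior over product distributions, a small sample has a summary that cannot be overfitted. This also gives polylogarithmic sample complexity for Bayesian adaptive data analysis on product distributions. Our results are information-theoretic, and the learner is not computationally efficient.

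## 1 Introduction

Bayesian games [15] are the standard model of strategic interaction under private information. Examples include first-price and all-pay auctions, contests, and competition between firms with private costs. Their central solution concept is the Bayes–Nash equilibrium (BNE), which is defined relative to a distribution over the players' types. An analyst who wants to recommend equilibrium strategies typically knows the rules of the game, but has only samples from this distribution.

Checking a given strategy profile is statistically cheap. With $n$ players, $K$ types and $A$ actions, it involves $nKA$ expectations, so $O(\varepsilon^{-2}\log(nKA))$ samples are enough. Finding an equilibrium appears much harder. The $nKA$ expectations depend on the profile, and the profile is computed from the sample. Known guarantees break this circle by uniform convergence, which costs a number of samples linear in $n$. Is that cost inherent in finding a single equilibrium?

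We show that it is not. **For every finite game with independent types, finding an equilibrium takes only a polylogarithmic factor more samples than the above bound for checking one.** We do not assume symmetry, monotonicity, private values, or that each player has little influence on the others.

**Related Works.** Our results are related to learning in Bayesian games, adaptive data analysis, and information-theoretic decompositions of measures.

The closest work is by Fu and Lin [10]. For first-price and related auctions, they show that $\tilde O(n/\varepsilon^2)$ samples suffice to learn the interim utilities of all monotone strategies, and hence the approximate equilibria. Their nearly matching lower bound concerns utilities, and leaves open the cost of finding one equilibrium. For general finite games, the product-distribution bounds of Guo, Huang, Tang and Zhang [11] give $\tilde O(nK/\varepsilon^2)$ samples. Other works estimate incentives to deviate from truthful play [1], reach the weaker notion of Bayesian coarse correlated equilibrium by no-regret learning [14], or treat risk-averse players with an unknown type distribution [25]. To our knowledge, no bound polylogarithmic in $n$ was known for BNE of general games.

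Adaptive data analysis [7, 2] concerns queries that depend on earlier answers. Its general guarantees scale with the square root of the number of queries or, through private multiplicative weights [12], with the square root of the logarithm of the domain size. In our setting the latter is $\sqrt{n\log K}$. The lower bounds in [13, 24] use an analyst who knows more about the population than the mechanism does. Elder [9] introduced a Bayesian model without this asymmetry, and showed that natural mechanisms can still be attacked. Nissim, Stemmer and Tsfadia [21] prove computational hardness in a related model. We obtain a polylogarithmic bound in the Bayesian model for every finitely supported prior over product distributions.

Our proof uses several known ideas. The potential function is the information bottleneck objective [26]. Conditioning to remove correlations underlies the pinning lemma [18, 22] and the decompositions of Eldan [8]. Our change of measure is standard in information-theoretic generalization bounds [29, 23, 28]. Reverse hypercontractivity is due to Borell [3] and was developed in [19]. Liu, van Handel and Verdú [17] use it in place of the blowing-up lemma, which is also its role here. The new steps are a reverse hypercontractive noise operator that can be run without knowing the distribution, and an iteration that uses it to reduce the bottleneck objective geometrically from samples.

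**Notation.** We write $[n]=\{1,\dots,n\}$, and $Qf=\mathbb E_{x\sim Q}f(x)$ for a distribution $Q$. Total variation distance is denoted by $\mathrm{TV}$, and mutual information, in nats, by $I(\cdot\,;\cdot)$.

## 2 Problem Formulation

### 2.1 Model

**Parameters.** There are $n$ players, each with type set $[K]$ and action set $[A]$, where $n,K,A\ge2$. Let $\mathcal X=[K]^n$ be the set of type profiles. Player $i$ has a payoff function $u_i:\mathcal X\times[A]^n\to[0,1]$. The game has *private values* if $u_i$ depends on the type profile only through its $i$-th entry. Our upper bounds do not require this.

**Play.** A type profile $x$ is drawn from a product distribution $p=p_1\otimes\cdots\otimes p_n$. Under a strategy profile $\sigma$, each player $i$ sees $x_i$ and independently draws an action from a distribution $\sigma_i(\cdot\mid x_i)$.

**Knowledge on Model.** The learner knows the payoff functions but not $p$. It receives $N$ independent type profiles from $p$ and outputs a strategy profile.

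**Objective.** For a player $i$, type $t$ and action $a$, define $f^\sigma_{i,t,a}:\mathcal X\to[0,1]$ by
$$
f^\sigma_{i,t,a}(x)=\mathbb E_{a_{-i}\sim\sigma_{-i}(\cdot\mid x_{-i})}\,u_i\big((t,x_{-i}),(a,a_{-i})\big).
$$
Since types are independent, $pf^\sigma_{i,t,a}$ is the expected payoff of action $a$ to player $i$ with type $t$. The *regret* of $\sigma$ is
$$
\mathrm{Reg}_p(\sigma)=\max_{i,t}\Big\{\max_a pf^\sigma_{i,t,a}-\sum_a\sigma_i(a\mid t)\,pf^\sigma_{i,t,a}\Big\}.\tag{1}
$$
We call $\sigma$ an *$\varepsilon$-BNE* if $\mathrm{Reg}_p(\sigma)\le\varepsilon$. The requirement applies to every type of every player, including types that never appear in the sample.

### 2.2 Characterizing Equilibria with Statistical Tests

Formula (1) remains meaningful when $p$ is replaced by any distribution $Q$ on $\mathcal X$, product or not. For every $Q$ there is a profile $\sigma^Q$ with $\mathrm{Reg}_Q(\sigma^Q)=0$. Indeed, consider the finite game with one agent for each pair $(i,t)$, who receives $Qf^\sigma_{i,t,a}$ for playing $a$. This payoff is multilinear in the agents' mixed actions, so Nash's theorem [20] applies. We fix one such $\sigma^Q$ for each $Q$.

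A *test rule of size $m$* assigns to each distribution $Q$ on $\mathcal X$ a list of functions $f_1^Q,\dots,f_m^Q:\mathcal X\to[0,1]$. Its loss is
$$
\ell(Q,p)=\max_{k\in[m]}\big|pf^Q_k-Qf^Q_k\big|.
$$
The *equilibrium test rule* lists the $m=nKA$ functions $f^{\sigma^Q}_{i,t,a}$. For this rule, (1) gives
$$
\mathrm{Reg}_p(\sigma^Q)\le2\,\ell(Q,p).\tag{2}
$$
It therefore suffices to find a distribution $Q$ that agrees with $p$ on the tests selected by $Q$ itself. Such a $Q$ may be far from $p$ in total variation.

## 3 Learning Algorithm

### 3.1 Algorithm Design

For an accuracy $\alpha\in(0,1/2]$ and a number of tests $m$, set
$$
\begin{gathered}
J=\Big\lceil\log_2\frac{8n\ln K}{\alpha^2}\Big\rceil,\qquad \gamma=\frac{\alpha}{4nJ},\qquad L=\ln\frac{2K^2}{\gamma},\qquad C=1300JL,\\
N_0=\Big\lceil\frac{4JC\ln(2m)}{\alpha^2}\Big\rceil,\qquad N(\alpha,m)=2JN_0.
\end{gathered}\tag{3}
$$
Thus
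$$
N(\alpha,m)=O\Big(\frac{\log(2m)}{\alpha^2}\cdot\log^3\frac{n\log K}{\alpha}\cdot\log\frac{nK}{\alpha}\Big).
$$

Algorithm 1 computes the minimax estimator for a given test rule. Its linear program depends on the test rule but not on the data. The work lies in proving that the program has a small value.

> **Algorithm 1: Minimax-Fit**
>
> **Input:** a test rule of size $m$, an accuracy $\alpha$, and a sample $S\in\mathcal X^N$ with $N=N(\alpha,m)$.
>
> 1. Fix a finite $\alpha$-net $\mathcal Q$ of all distributions on $\mathcal X$. Fix a finite set $\mathcal P$ of product distributions that is an $\alpha/(N+1)$-net of all product distributions. Both nets are in total variation.
> 2. Find probability vectors $w(\cdot\mid s)$ on $\mathcal Q$, one for each $s\in\mathcal X^N$, that minimize
> $$\max_{p'\in\mathcal P}\ \sum_{s\in\mathcal X^N}(p')^{\otimes N}(s)\sum_{Q\in\mathcal Q}w(Q\mid s)\,\ell(Q,p').$$
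> 3. Output $\hat Q\sim w(\cdot\mid S)$.

To learn an equilibrium, we run Minimax-Fit with the equilibrium test rule and return $\sigma^{\hat Q}$.

### 3.2 Main Results

**Theorem 3.1.** *Consider any game as in Section 2.1 and any $\varepsilon\in(0,1/2]$. Run Minimax-Fit with the equilibrium test rule and $\alpha=\varepsilon/24$. It uses*
$$
N=O\Big(\frac{\log(nKA)}{\varepsilon^2}\cdot\log^3\frac{n\log K}{\varepsilon}\cdot\log\frac{nK}{\varepsilon}\Big)
$$
*samples, and $\mathbb E\,\mathrm{Reg}_p(\sigma^{\hat Q})\le\varepsilon/4$ for every product distribution $p$. For any $\delta\in(0,1)$, $O(N\log(2/\delta))$ samples suffice to output an $\varepsilon$-BNE with probability at least $1-\delta$.*

Theorem 3.1 is proved in Section 3.3. The first factor in the bound is the cost of checking one fixed profile. The other two factors pay for the dependence of the profile on the data.

The next result shows that $\varepsilon^{-2}\log n$ samples are needed, and that the natural plug-in method does not achieve Theorem 3.1.

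**Theorem 3.2.** *For every $k\ge4$, there are private-value games with $K=A=2$ and the following properties.*

*(a) The first has $2k$ players. For $\varepsilon\le1/12$, any learner that outputs an $\varepsilon$-BNE with probability at least $1/2$ under every product distribution needs $N\ge\ln(k/3)/(144\varepsilon^2)$ samples.*

*(b) The second has $2k+1$ players. Let $p$ be uniform and let $N\le k/192$ be odd. With probability at least $15/16$, the game whose prior is the product of the empirical marginals has a unique exact BNE, and its regret under $p$ exceeds $1/3$.*

Theorem 3.2 is proved in Appendix A.6. Table 1 compares the bounds.

| Source | Games | Task | Samples |
|---|---|---|---|
| [10] | first-price auctions | all monotone interim utilities | $\tilde\Theta(n/\varepsilon^2)$ |
| [11] | all finite games | the prior, hence all equilibria | $\tilde O(nK/\varepsilon^2)$ |
| Theorem 3.1 | all finite games | one equilibrium | $O(\log^5(nKA/\varepsilon)/\varepsilon^2)$ |
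| Theorem 3.2 | $K=A=2$ | one equilibrium | $\Omega(\log n/\varepsilon^2)$ |

*Table 1: Sample complexity with independent types and constant success probability.*

Relative to these works, our result has two advantages and one shortcoming. The dependence on $n$ falls from linear to polylogarithmic. The dependence on $K$ falls in the same way, which lets us treat multi-dimensional types in Section 3.4. The shortcoming is computational, since Algorithm 1 as written takes doubly exponential time. Finding an equilibrium is PPAD-hard even with a known prior [6], but we do not know whether our bound can be attained efficiently given an equilibrium oracle. We also leave open the exact power of $\log n$ and the case of correlated types.

### 3.3 A High Level View on the Proof of Theorem 3.1

By the minimax theorem, it suffices to work in a Bayesian setting. Let $P$ be a *random* product distribution on $\mathcal X$ with an arbitrary finitely supported prior. The marginals $P_1,\dots,P_n$ may be strongly dependent under this prior. A *summary of $N$ samples* is a finite-valued random variable computed from $N$ samples of $P$ and independent randomness. The rule that computes it may depend on the prior.

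We seek a summary $U$ such that, given $U$, no short message about $P$ helps much in predicting a fresh sample. This is enough, because the name of a test on which $P$ differs from $\mathbb E[P\mid U]$ would be such a message.

**A noisy fresh sample.** Let $\rho$ be the equal mixture of the uniform distribution on $[K]^2$ and the uniform distribution on its diagonal. Define a Markov kernel $T$ on $[K]^2$. From the state $(x,x')$, it makes one of three moves:

- with probability $\gamma$, it *resets* to a draw from $\rho$;
- with probability $1/(4J)$, it *merges* to $(x,x)$ or $(x',x')$, chosen by a fair coin;
- otherwise, it *stays*.

Let $Z_0\in([K]^2)^n$ consist of two fresh samples of $P$, paired coordinate by coordinate. Obtain $Z_{j+1}$ from $Z_j$ by applying $T$ independently to each coordinate. Given $P$, the chain $(Z_0,\dots,Z_J)$ is always taken to be independent of all other variables. Resets are rare, and merges preserve the law of the first entry of a pair. So the first entries of $Z_J$ are still almost a sample from $P$.

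The kernel $T$ does not depend on $P$. Nevertheless, it is reverse hypercontractive under every product distribution.

**Lemma 3.3.** *Fix $P=p$ and $0\le j<J$. For every $h:([K]^2)^n\to\mathbb R$,*
$$
\mathbb E\ln\big(T^{\otimes n}e^h\big)(Z_j)\ \ge\ C\ln\mathbb E\,e^{h(Z_{j+1})/C}.
$$

The lemma is proved in Appendix A.1. It is where the analysis of the estimator uses independence of the types. It lets us replace a message written with full knowledge of $P$ by one computed from samples, at the price of one level of noise. Put $\kappa=C/N_0$.

**Lemma 3.4.** *Let $V$ be any finite-valued random variable jointly distributed with $P$, and let $0\le j<J$. There is a summary $V'$ of $2N_0$ samples such that*
$$
I(V';P)\le I(V;P),\qquad I(V';Z_j)\ge I(V;Z_{j+1})-\kappa\,I(V;P).
$$

The lemma is proved in Appendix A.2. We apply it at most once per noise level, each time with a new batch of samples. Each level halves a bound on the net benefit of any further message.

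**Lemma 3.5.** *There is a summary $U$ of $2JN_0$ samples such that every finite-valued $V$, jointly distributed with $(P,U)$ in any way, satisfies*
$$
I(V;Z_J\mid U)\le J\kappa\,I(V;P\mid U)+2^{1-J}n\ln K.
$$

The lemma is proved in Appendix A.3. Taking $V$ to be the name of the worst test gives our Bayesian guarantee.

**Theorem 3.6.** *For every finitely supported prior over product distributions, there is a summary $U$ of $N(\alpha,m)$ samples with the following property. Let $Q_U=\mathbb E[P\mid U]$. For any functions $f_1^U,\dots,f_m^U:\mathcal X\to[0,1]$ that depend arbitrarily on $U$,*
$$
\mathbb E\max_{k\in[m]}\big|Pf_k^U-Q_Uf_k^U\big|\le\alpha.
$$

Minimax duality then removes the prior.

**Theorem 3.7.** *For every test rule of size $m$ and every product distribution $p$, the output of Minimax-Fit satisfies $\mathbb E\,\ell(\hat Q,p)\le3\alpha$.*

These two theorems are proved in Appendices A.4 and A.5. We can now prove Theorem 3.1. Inequality (2) and Theorem 3.7 give
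$$
\mathbb E\,\mathrm{Reg}_p(\sigma^{\hat Q})\le6\alpha=\varepsilon/4.
$$

For the high probability claim, run the algorithm on $B=\lceil\log_2(2/\delta)\rceil$ independent batches. By Markov's inequality, some output has regret at most $\varepsilon/2$, except with probability $\delta/2$. Next, estimate the $Bm$ expectations $pf^\sigma_{i,t,a}$ of these outputs from $\lceil32\varepsilon^{-2}\ln(4Bm/\delta)\rceil$ further samples. By Hoeffding's inequality, all estimates are within $\varepsilon/8$, except with probability $\delta/2$. Every estimated regret is then within $\varepsilon/4$ of the true regret. Hence the output with the smallest estimated regret is an $\varepsilon$-BNE, and Theorem 3.1 is proved.

### 3.4 Continuous Types and Adaptive Queries

Since $K$ enters only through its logarithm, discretizing the types is inexpensive.

**Corollary 3.8.** *Suppose that the types are independent and lie in $[0,1]^d$, and that $|u_i(x,a)-u_i(x',a)|\le\beta\|x-x'\|_\infty$ for some $\beta\ge1$. Then $\tilde O(d(d+\log A)/\varepsilon^2)$ samples suffice to find an $\varepsilon$-BNE with probability $1-\delta$. Here $\tilde O$ hides polylogarithmic factors in $n,d,\beta,1/\varepsilon$ and $1/\delta$.*

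For example, consider simultaneous first-price auctions of $d$ items to additive or unit-demand bidders. Let values and bids lie in $[0,1]$, with $G$ bid levels per item, and rescale the payoffs to $[0,1]$. Then $A=G^d$, so $\tilde O(d^2\log G/\varepsilon^2)$ samples suffice.

Theorems 3.6 and 3.7 also apply outside games. A *statistical query* [16] is a function $f:\mathcal X\to[0,1]$, and an answer is *$\tau$-accurate* if it is within $\tau$ of the population mean of $f$.

**Corollary 3.9.** *Let $\tau\in(0,1)$. In each of the following settings, $N(\tau/30,m)$ samples suffice to give $\tau$-accurate answers to all of $m$ adaptively chosen statistical queries, with probability at least $9/10$.*

*(a) The population is drawn from a known, finitely supported prior over product distributions. The analyst is arbitrary, and its only information about the population is the prior and the answers.*

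*(b) The population is an arbitrary unknown product distribution. The queries are made by a known algorithm, whose random seed is available to the answering mechanism.*

Both corollaries are proved in Appendix A.7. By part (b), a statistical query algorithm on product distributions with $\mathrm{poly}(n)$ queries and constant tolerance can be simulated with $\mathrm{polylog}(nK)$ samples.

## A Proofs

Besides the chain rule and the data processing inequality, we use the following standard facts [4, 5, 27] about finite-valued random variables.

**Proposition A.1.**

1. *(Donsker–Varadhan.) If $\mathbb E e^{G(X,Y)}=1$ when $X$ and $Y$ are drawn independently from their marginals, then $\mathbb E\,G(X,Y)\le I(X;Y)$ under their joint law.*
2. *(Pinsker.) $\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Z\mid U,V),\mathrm{law}(Z\mid U)\big)\le\sqrt{I(V;Z\mid U)/2}$.*
3. *(Efron–Stein.) For independent $x,x'$, $\operatorname{Var}g(x,x')\le\mathbb E\operatorname{Var}(g\mid x)+\mathbb E\operatorname{Var}(g\mid x')$.*
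4. *(Bretagnolle–Huber.) Any test between two equally likely distributions $\mu,\nu$ errs with probability at least $\frac14e^{-\mathrm{KL}(\mu\|\nu)}$.*

### A.1 Proof of Lemma 3.3

We first treat one coordinate, whose marginal we denote by $\pi$. Let $X$ and $Y$ be its states at times $j$ and $j+1$.

**Step 1: a variance inequality.** We claim that all functions $g,h:[K]^2\to\mathbb R$ satisfy
$$
\operatorname{Var}g(X)\le162J\,\mathcal D,\qquad\text{where }\ \mathcal D=\mathbb E\big(h(Y)-g(X)\big)^2.\tag{4}
$$
Let $x,x'\sim\pi$ and $y\sim\rho$ be independent. Put $c=\mathbb E\,g(x,x')$ and
$$
\begin{aligned}
D_1&=\mathbb E\big(h(x,x')-g(x,x')\big)^2,\\
D_2&=\tfrac12\mathbb E\big(h(x,x)-g(x,x')\big)^2+\tfrac12\mathbb E\big(h(x',x')-g(x,x')\big)^2,\\
D_3&=\mathbb E\big(h(y)-g(x,x')\big)^2.
\end{aligned}
$$
Since $\gamma\le1/(4J)$, the first $j$ moves are all stays with probability at least $1/2$. So the law of $X$ dominates $\frac12\,\pi\otimes\pi$. Considering the three possible next moves gives
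$$
\mathcal D\ge\frac{D_1}{4}+\frac{D_2}{8J}+\frac{\gamma D_3}{2}.\tag{5}
$$

A conditional mean minimizes squared error, so the Efron–Stein inequality gives $\operatorname{Var}g(x,x')\le2D_2$. Using $(a+b)^2\le2a^2+2b^2$ for the first two bounds below, and Jensen's inequality for the third,
$$
\mathbb E(h(x,x')-c)^2\le2D_1+4D_2,\qquad \mathbb E(h(x,x)-c)^2\le6D_2,\qquad \mathbb E(h(y)-c)^2\le D_3.
$$

If no reset has occurred by time $j+1$, the law of $Y$ is a mixture of the laws of $(x,x')$ and $(x,x)$. A reset occurs with probability at most $J\gamma$. In that case the law of $Y$ is a mixture of the uniform laws on $[K]^2$ and on its diagonal, and each of these is at most $2\rho$. Together with (5), this yields
$$
\mathbb E(h(Y)-c)^2\le2D_1+10D_2+2J\gamma D_3\le80J\,\mathcal D.
$$
Hence $\operatorname{Var}g(X)\le\mathbb E(g(X)-c)^2\le2\mathcal D+160J\mathcal D$, which proves (4).

**Step 2: the lemma for one coordinate.** Adding a constant to $h$ shifts both sides of the lemma equally, so assume $\max h=0$. Let $g=\ln Te^h$. Every transition of $T$ has probability at least $\gamma/(2K^2)=e^{-L}$. Therefore $g$ takes values in $[-L,0]$. Define
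$$
\mu=\mathbb E\,g(X),\qquad \xi=h(Y)-g(X),\qquad \zeta=g(X)-\mu,\qquad \psi(w)=e^w-1-w.
$$
Then $\xi\le L$ and $|\zeta|\le L$. Also $\mathbb E e^\xi=1$, so $\mathbb E\xi=-\mathbb E\psi(\xi)$. By $\ln w\le w-1$ and the convexity of $\psi$,
$$
\begin{aligned}
C\ln\mathbb E e^{h(Y)/C}-\mu
&\le C\,\mathbb E\big[e^{(\xi+\zeta)/C}-1\big]\\
&=-\mathbb E\psi(\xi)+C\,\mathbb E\psi\big((\xi+\zeta)/C\big)\\
&\le-\mathbb E\chi(\xi)+\tfrac C2\,\mathbb E\psi(2\zeta/C),
\end{aligned}\tag{6}
$$
where $\chi(w)=\psi(w)-\frac C2\psi(2w/C)$.

We use two elementary bounds on $\psi$:

- $\psi(w)\le w^2$ for $|w|\le1$.
- $\psi(w)\ge w^2/(2+|w|)$ for all $w$. For negative $w$, this follows from $e^{-s}\ge(2-s)/(2+s)$ for $s\ge0$.

Since $L\ge2$ and $C\ge8L$, they imply
$$
\chi(w)\ge\frac{w^2}{2L}-\frac{2w^2}{C}\ge\frac{w^2}{4L}\qquad\text{for }|w|\le L.
$$
The derivative $\chi'(w)=e^w-e^{2w/C}$ has the sign of $w$. Thus, with $\bar\xi=\max\{\xi,-L\}$,
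$$
\chi(\xi)\ge\chi(\bar\xi)\ge\bar\xi^2/(4L).\tag{7}
$$

Now let $\bar h=\max\{h,-L\}$. We have $|\bar h(Y)-g(X)|\le|\bar\xi|$. Indeed, equality holds when $h(Y)\ge-L$, and otherwise $\bar\xi\le-L-g(X)\le0$. Applying (4) to $g$ and $\bar h$ gives
$$
\tfrac C2\,\mathbb E\psi(2\zeta/C)\le\frac2C\operatorname{Var}g(X)\le\frac{324J}{C}\,\mathbb E\bar\xi^2\le\frac{\mathbb E\bar\xi^2}{4L}.\tag{8}
$$
By (7) and (8), the right side of (6) is at most zero. This is the lemma for one coordinate.

**Step 3: tensorization.** We use induction on the number of coordinates. Write $Z_j=(X,X')$ and $Z_{j+1}=(Y,Y')$, where $X,Y$ belong to the first coordinate. Since $p$ is a product distribution, $(X,Y)$ is independent of $(X',Y')$. Let
$$
H(y,x')=\ln\big(T^{\otimes(n-1)}e^{h(y,\cdot)}\big)(x').
$$
Then
$$
\begin{aligned}
\mathbb E\ln(T^{\otimes n}e^h)(X,X')
&=\mathbb E_{X'}\mathbb E_X\ln\big(Te^{H(\cdot,X')}\big)(X)\\
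&\ge\mathbb E_{X'}\,C\ln\mathbb E_Y e^{H(Y,X')/C}\\
&\ge C\ln\mathbb E_Y\exp\big(\mathbb E_{X'}H(Y,X')/C\big)\\
&\ge C\ln\mathbb E_Y\mathbb E_{Y'}e^{h(Y,Y')/C}.
\end{aligned}
$$
The three inequalities follow from Step 2, the convexity of log-sum-exp, and the induction hypothesis, in that order. ∎

### A.2 Proof of Lemma 3.4

**Construction.** Split the $2N_0$ samples into pairs, and run the chain for $j+1$ steps on each pair. This needs no knowledge of $P$. It produces $W=(W_1,\dots,W_{N_0})$, whose entries are independent copies of $Z_{j+1}$ given $P$.

Consider the joint law under which $V$ and $W$ are independent given $P$. Using fresh randomness, draw $V'$ from the conditional law of $V$ given the observed $W$. The variable $V$ itself is never observed. The pairs $(V',W)$ and $(V,W)$ have the same law, and $V'$ is independent of $P$ given $W$. Therefore
$$
I(V';P)\le I(V';P,W)=I(V';W)=I(V;W)\le I(V;P).\tag{9}
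$$
This proves the first claim.

**From the sample to the population.** For $v$ in the support of $V$, define
$$
\phi_v(z)=\ln\frac{\Pr(Z_{j+1}=z\mid V=v)}{\Pr(Z_{j+1}=z)},\qquad
\Lambda(v,p)=\ln\mathbb E\big[e^{\phi_v(Z_{j+1})/C}\mid P=p\big].
$$
These quantities are finite because all transition probabilities of $T$ are positive. Let
$$
G=\frac1C\sum_{l=1}^{N_0}\phi_{V'}(W_l)-N_0\,\Lambda(V',P).
$$
If $V'$ were independent of $(P,W)$, then $\mathbb E e^G$ would equal $1$. So Proposition A.1(1) and (9) give $\mathbb E\,G\le I(V;P)$. Moreover, $\mathbb E\,\phi_{V'}(W_l)=\mathbb E\,\phi_V(W_l)=I(V;Z_{j+1})$. Rearranging,
$$
C\,\mathbb E\Lambda(V',P)\ge I(V;Z_{j+1})-\kappa\,I(V;P).\tag{10}
$$

**From an exponential moment to information.** Let $F_v=T^{\otimes n}e^{\phi_v}$. This function does not depend on the realization of $P$. For each fixed $v$, under the marginal law of $Z_j$,
$$
\mathbb E\,F_v(Z_j)=\mathbb E\,e^{\phi_v(Z_{j+1})}=1.
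$$
Proposition A.1(1) therefore gives $I(V';Z_j)\ge\mathbb E\ln F_{V'}(Z_j)$.

Given $(V',P)=(v,p)$, the chain has the same law as it has given $P=p$. By Lemma 3.3 with $h=\phi_v$,
$$
\mathbb E\big[\ln F_{V'}(Z_j)\mid V',P\big]\ge C\,\Lambda(V',P).
$$
Taking expectations and using (10) proves the second claim. ∎

### A.3 Proof of Lemma 3.5

Let $r_j=2^{1-j}n\ln K$. By induction on $j$, we construct a summary $U_j$ of at most $2jN_0$ samples such that
$$
I(V;Z_j\mid U_j)-j\kappa\,I(V;P\mid U_j)\le r_j\tag{11}
$$
for every finite-valued $V$ jointly distributed with $(P,U_j)$.

For $j=0$, take $U_0$ to be constant. Then (11) holds because $Z_0$ has entropy at most $2n\ln K$.

Suppose that $U_j$ has been constructed, with $j<J$. If $U_j$ also satisfies the requirement at level $j+1$, set $U_{j+1}=U_j$. Otherwise, some $V$ satisfies
$$
I(V;Z_{j+1}\mid U_j)-(j+1)\kappa\,I(V;P\mid U_j)>r_j/2.
$$
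Which case occurs, and the choice of the law of $V$, depend only on the joint law of $(P,U_j)$. They are fixed before any data are seen.

For each value $u$ of $U_j$, apply Lemma 3.4 to the conditional law of $(P,V)$ given $U_j=u$. Use a new batch of $2N_0$ samples, which is independent of $U_j$ given $P$. Averaging over $u$, the resulting variable $V'$ satisfies
$$
\begin{aligned}
I(V';Z_j\mid U_j)-j\kappa\,I(V';P\mid U_j)
&\ge I(V;Z_{j+1}\mid U_j)-(j+1)\kappa\,I(V;P\mid U_j)\\
&>r_j/2.
\end{aligned}\tag{12}
$$

Set $U_{j+1}=(U_j,V')$, and let $V''$ be any finite-valued variable jointly distributed with $(P,U_{j+1})$. Apply (11) to the pair $(V',V'')$, expand both terms by the chain rule, and subtract (12). This gives
$$
I(V'';Z_j\mid U_{j+1})-j\kappa\,I(V'';P\mid U_{j+1})\le r_j/2=r_{j+1}.
$$
By data processing, replacing $Z_j$ with $Z_{j+1}$ does not increase the left side. Replacing $j\kappa$ with $(j+1)\kappa$ does not increase it either. This establishes (11) at level $j+1$. The lemma follows with $U=U_J$. ∎

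### A.4 Proof of Theorem 3.6

Take $U$ from Lemma 3.5, and let $D=\max_k|Pf^U_k-Q_Uf^U_k|$. Choose $V=(k,s)\in[m]\times\{-1,1\}$, as a function of $(P,U)$, so that $D=s\,(Pf_k^U-Q_Uf_k^U)$. Then $I(V;P\mid U)\le\ln(2m)$. By Lemma 3.5 and (3),
$$
I(V;Z_J\mid U)\le\frac{JC\ln(2m)}{N_0}+2^{1-J}n\ln K\le\frac{\alpha^2}{2}.\tag{13}
$$

Let $\tilde x\in\mathcal X$ be the vector of first entries of $Z_J$, and let $\tilde P$ be its law given $P$. If no coordinate is ever reset, then $\tilde x$ has law $P$. Hence $\mathrm{TV}(\tilde P,P)\le nJ\gamma=\alpha/4$. The distribution $\tilde Q_U=\mathbb E[\tilde P\mid U]$ is likewise within $\alpha/4$ of $Q_U$. It follows that
$$
\mathbb E\,D\le\frac\alpha2+\mathbb E\big[s\,(\tilde Pf^U_k-\tilde Q_Uf^U_k)\big].
$$

Given $(U,V)$, the function $s f_k^U$ is fixed and takes values in an interval of length one. The law of $\tilde x$ is $\mathbb E[\tilde P\mid U,V]$ given $(U,V)$, and is $\tilde Q_U$ given $U$ alone. So the last expectation is at most
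$$
\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Z_J\mid U,V),\mathrm{law}(Z_J\mid U)\big).
$$
By Proposition A.1(2) and (13), this is at most $\alpha/2$. ∎

### A.5 Proof of Theorem 3.7

Consider the finite zero-sum game in which the learner chooses a map $e:\mathcal X^N\to\mathcal Q$ and an adversary chooses $p'\in\mathcal P$. The learner pays $\mathbb E_{S\sim(p')^{\otimes N}}\ell(e(S),p')$. Step 2 of Algorithm 1 computes an optimal mixed strategy for the learner.

Fix any prior on $\mathcal P$, and take $U$ from Theorem 3.6. Let $Q\in\mathcal Q$ be a nearest point to $Q_U$. The tests $f_k^Q$ are determined by $U$, so
$$
\mathbb E\,\ell(Q,P)\le\mathbb E\max_k\big|Pf_k^Q-Q_Uf_k^Q\big|+\alpha\le2\alpha.
$$
Thus every mixed strategy of the adversary has a response of cost at most $2\alpha$. By the minimax theorem, the optimum in Step 2 is at most $2\alpha$.

Finally, let $p$ be any product distribution, and choose $p'\in\mathcal P$ with $\mathrm{TV}(p,p')\le\alpha/(N+1)$. Replacing $p'$ by $p$ changes each loss by at most $\mathrm{TV}(p,p')$. It changes the law of the sample by at most $N\cdot\mathrm{TV}(p,p')$ in total variation. Since losses lie in $[0,1]$, the expected loss grows by at most $\alpha$. ∎

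### A.6 Proof of Theorem 3.2

Identify types and actions with $\pm1$. Both games contain $k$ *senders* and $k$ *guessers*. Sender $i$ receives $1$ if its action equals its own type, and $0$ otherwise. Guesser $i$ receives $1$ if its action equals that of sender $i$, and $0$ otherwise. The types of all players other than the senders are uniform and do not affect any payoff.

**Part (a).** Draw independent uniform signs $s_1,\dots,s_k$, and let sender $i$ have type $s_i$ with probability $1/2+3\varepsilon$.

In an $\varepsilon$-BNE, each sender plays its type with probability at least $1-\varepsilon$. So sender $i$ plays $s_i$ with probability at least $1/2+2\varepsilon$. For guesser $i$, action $s_i$ is then better than $-s_i$ by at least $4\varepsilon$, and must receive probability at least $3/4$. Hence an $\varepsilon$-BNE reveals all $k$ signs.

The two possible type distributions of a sender have divergence
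$$
6\varepsilon\ln\frac{1+6\varepsilon}{1-6\varepsilon}\le144\varepsilon^2.
$$
The $k$ testing problems are independent, so the optimal probability of solving all of them is the product of the individual optima. By Proposition A.1(4), it is at most
$$
\Big(1-\tfrac14e^{-144N\varepsilon^2}\Big)^k\le\exp\Big(-\tfrac k4e^{-144N\varepsilon^2}\Big).
$$
For this to be at least $1/2$, we need $ke^{-144N\varepsilon^2}\le4\ln2<3$. This proves (a).

**Part (b).** Add a *judge*, who either abstains and receives $1/2$, or bets. A bet pays $1$ if $\sum_i a_ig_i\ge2\sqrt k$ and $0$ otherwise, where $a_i$ and $g_i$ are the actions of sender $i$ and guesser $i$.

Let $b_i$ be the empirical mean type of sender $i$. It is nonzero because $N$ is odd. In any exact BNE of the empirical game, each sender plays its type and guesser $i$ plays $\operatorname{sign}(b_i)$. Under the empirical product distribution, $\sum_ia_ig_i$ is then a sum of $k$ independent signs with mean $M=\sum_i|b_i|$.

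By Hölder's inequality,
$$
\mathbb E|b_i|\ge\frac{(\mathbb E b_i^2)^{3/2}}{(\mathbb E b_i^4)^{1/2}}\ge\frac1{\sqrt{3N}}.
$$
Thus $\mathbb EM\ge8\sqrt k$, while $\operatorname{Var}M\le k$. Chebyshev's inequality gives $M\ge4\sqrt k$ with probability at least $15/16$.

On this event, Hoeffding's inequality shows that a bet is worth at least $1-e^{-2}>1/2$ in the empirical game. So the judge bets, and the equilibrium is unique. Under the true uniform distribution, the same bet is worth at most $e^{-2}$. The judge's regret is therefore at least $1/2-e^{-2}>1/3$. ∎

### A.7 Proofs of Corollaries 3.8 and 3.9

**Corollary 3.8.** Partition $[0,1]^d$ into $K=\lceil4\beta/\varepsilon\rceil^d$ equal cubes, and round each type to the center of its cube. The rounded types are independent, and rounding changes every payoff by at most $\varepsilon/4$. Use Theorem 3.1 to find an $(\varepsilon/2)$-BNE of the rounded game, and let each player act on its rounded type. Every interim payoff differs from its counterpart in the rounded game by at most $\varepsilon/4$, so every type has regret at most $\varepsilon$. Substituting $\ln K=d\ln\lceil4\beta/\varepsilon\rceil$ gives the sample bound. ∎

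**Corollary 3.9.** Let $\alpha=\tau/30$, and condition on the analyst's random seed.

For (a), compute $U$ as in Theorem 3.6, and answer each query $f$ with $Q_Uf$. The entire sequence of queries is then a function of $U$. So the expected maximum error is at most $\alpha$.

For (b), let $f^Q_1,\dots,f^Q_m$ be the queries made by the algorithm when each query $f$ is answered with $Qf$. This defines a test rule. Run Minimax-Fit on it, and answer each query $f$ with $\hat Qf$. By Theorem 3.7, the expected maximum error is at most $3\alpha$.

In both cases, Markov's inequality shows that the maximum error exceeds $\tau$ with probability at most $1/10$. ∎
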